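# One Recursive Rule Is Hard to Learn, Even with Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership queries make several classes of logical rules efficiently learnable. These include propositional Horn theories, non-recursive rules, and recursive rules whose bodies are outward-directed trees. Whether recursive rules with arbitrary tree-shaped bodies admit an efficient learner has been open. We show that they do not, whatever efficiently evaluable hypotheses the learner uses. Assuming pseudorandom functions in $\mathsf{NC}^1$, no polynomial-time algorithm can predict the consequences of a *single* tree-shaped recursive rule with non-negligible advantage. The vocabulary has four symbols, none of them is hidden, and the learner may run the rule to its fixed point on any knowledge graph. The proof rests on an unconditional simulation theorem. Every Boolean formula can be compiled into a random rule whose behaviour on arbitrary graphs is reproducible from black-box evaluations of the formula.

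## 1 Introduction

A knowledge graph (KG) records properties of entities and relations between them. A rule derives a new fact wherever some pattern of facts occurs. It is *recursive* if the derived predicate also appears in the pattern, as in rules for ancestry or for the spread of a property through a network. Rule learning asks us to predict what an unknown rule will derive.

Learning rules from random examples alone is often intractable (Cohen, 1995; ten Cate et al., 2024), and queries are the standard remedy. They give polynomial-time algorithms for propositional Horn theories (Angluin et al., 1992), for non-recursive rules (ten Cate et al., 2013), and for recursive rules whose bodies are trees directed away from the head (Konev et al., 2018).

However, progress has stopped at general recursion. The algorithms of Khardon (1999) are exponential in the number of variables per rule, which he identifies as the main gap between his upper and lower bounds. Konev et al. (2018) leave open whether their result survives when edges may be followed backwards. Ten Cate and Dalmau (2022) propose studying acyclic monadic Datalog for related reasons.

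In this paper, we ask whether *any* efficient learner exists for such rules. The learner need not identify the rule or output a rule at all. It only has to predict slightly better than a coin. Polynomially many examples contain enough information for this task, so no argument that counts queries can settle the question. Our contributions are as follows:

- We compile any Boolean formula into a recursive program for which queries on arbitrary KGs reveal no more than evaluations of the formula. This result needs no assumption.
- We transform the program into one tree-shaped rule over a fixed vocabulary, preserving this property.
- We conclude that such rules are not weakly learnable with queries if pseudorandom functions exist in $\mathsf{NC}^1$. In particular, under this assumption the problem of Konev et al. has no polynomial-time solution.

## 2 A common framework for rule learning with queries

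A KG $I$ is a finite set of entities with unary and binary facts, and $|I|$ is its number of entities. A *pattern* is a conjunction of atoms over variables. A *match* assigns entities to the variables so that every atom is true. Different variables may receive the same entity. A pattern or KG is a *tree* if its binary atoms, ignoring directions, form a tree without loops or parallel edges.

A *tree rule* has the form $Q(x)\leftarrow\beta(x)$, where $Q$ is unary and $\beta$ is a tree pattern containing $x$. A *program* $T$ is a finite set of tree rules. A KG is a *model* of $T$ if each head holds wherever its body matches. The *closure* $\mathrm{cl}_T(I)$ is the least model containing $I$. It is computable in polynomial time, because tree patterns can be matched by dynamic programming. These programs are the ontologies of $\mathcal{EL}_{\mathsf{lhs}}$ with inverse roles in the terminology of Konev et al. (2018).

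An *example* is a pair $(I,Q(y))$, labeled 1 if $Q(y)\in\mathrm{cl}_T(I)$ and 0 otherwise. The learner is given a bound $s$ on the sizes of the target and the examples, and may draw random labeled examples. It may also ask **closure queries**, in which it submits any KG $I$ and receives all of $\mathrm{cl}_T(I)$.

Closure queries subsume both usual kinds of membership query. A KG is a model exactly when it equals its closure. A rule is entailed exactly when its head lies in the closure of its body.

After its last query, the learner predicts the label of a fresh example. Its *advantage* is its probability of success minus $1/2$. A class is **weakly learnable with queries** if some learner runs in time $\mathrm{poly}(s)$ and has advantage at least $1/\mathrm{poly}(s)$ for every target and distribution. PAC learning with any efficiently evaluable hypothesis class implies this notion.

**Assumption 2.1 (Pseudorandom functions in $\mathsf{NC}^1$).** There is a keyed family of polynomial-size formulas $\varphi_\kappa:\{0,1\}^n\to\{0,1\}$ such that no probabilistic polynomial-time oracle algorithm distinguishes $\varphi_\kappa$, for a random key, from a uniformly random function with non-negligible advantage.

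This follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers (Naor and Reingold, 2004). The *subexponential version* asks, for some $\varepsilon>0$, that algorithms running in time $2^{n^\varepsilon}$ have advantage at most $2^{-n^\varepsilon}$ for large $n$.

## 3 Hardness of learning a recursive rule

In this section, we first state the main results. We then construct the program behind them, illustrate it, and compare it with the learnable classes.

### 3.1 What can queries reveal about a rule?

Fix binary relations $E,S$ and unary predicates $L,M$. Only $M$ will be derived.

**Theorem 3.1 (Hiding a formula in one rule).** *For every $n\ge40$ there are tree KGs $\Gamma_u$, $u\in\{0,1\}^n$, which are computable in polynomial time and differ only in their $M$-facts. There is an entity $o^*$ at which $M$ is false in all of them. There is also a deterministic polynomial-time oracle algorithm $\mathrm{Sim}$, which makes at most $2|I|^2$ oracle calls on input $(1^n,I)$.*

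*For every Boolean formula $\varphi$ on $n$ variables, there is a random tree rule $\rho$ over $\{E,S,L,M\}$, of size $\mathrm{poly}(n,|\varphi|)$, with the following property. Fix any list of KGs with at most $\tau\ge1$ entities in total. With probability at least $1-3\tau^22^{-n}$:*

1. *$\Gamma_u$ is a model of $\rho$ for every $u$ with $\varphi(u)=0$;*
2. *$M(o^*)\in\mathrm{cl}_\rho(\Gamma_u)$ for every $u$ with $\varphi(u)=1$;*
3. *$\mathrm{cl}_\rho(I)=\mathrm{Sim}^\varphi(1^n,I)$ for every $I$ on the list.*

The body of $\rho$ spells out the syntax of $\varphi$, while the simulator sees only its values. Hence queries do not expose that syntax.

**Theorem 3.2 (Hardness of prediction).** *Under Assumption 2.1, single tree rules over $\{E,S,L,M\}$ are not weakly learnable with queries. Under the subexponential version, there is $\delta>0$ such that no learner running in time $2^{s^\delta}$ guarantees advantage $2^{-s^\delta}$. Both statements also hold when the examples are KGs labeled by whether they are models.*

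**Corollary 3.3.** *Under Assumption 2.1, single tree rules cannot be exactly learned in polynomial time from membership and equivalence queries, for any class of hypotheses that can be evaluated in polynomial time. This holds for learning from interpretations and for learning from entailment.*

All three statements are proved in Appendix B.5. Some assumption is necessary. If $\mathsf P=\mathsf{NP}$, a shortest consistent rule can be found efficiently, and Occam's razor gives a learner.

### 3.2 A program that hides a formula

We first allow many rules and many unary predicates. Section 4 removes both.

**Worlds and cells.** Let $t=8n^2$, and let $q$ be a prime with $nt^2\le q\le2nt^2$. The elements of $\Omega=\mathbb F_q^n$ are *worlds*. We evaluate $\varphi$ on a world by reading nonzero entries as 1. We assume that $\varphi$ is built from literals by binary $\wedge$ and $\vee$.

The *views of level $i$* are the coordinate $u_i$ (for $i\ge1$) and the fingerprints
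$$V_{i,\alpha}(u)=u_1+u_2\alpha+\dots+u_i\alpha^{i-1},\qquad 0\le i\le n,\ \alpha\in\mathbb F_q .$$
A *fibre* is a set $\{V=v\}\subseteq\Omega$ for a view $V$ and $v\in\mathbb F_q$. Since $V_{0,\alpha}=0$, both $\Omega$ and $\emptyset$ are fibres. Write $F_{\alpha,v}=\{V_{n,\alpha}=v\}$. A *cell* is an intersection of at most four fibres. There are polynomially many cells, and inclusions between them are decided by linear algebra.

**Intended KGs.** For each world $u$, the KG $W_u$ is a path on the positions $-4,\dots,7$. Positions $-4,\dots,4$ are called *inner*.

- $E(p,p')$ holds if $|p-p'|=1$ and $p$ is even.
- $G(p)$ holds unless $p=5$.
- For each cell $B$ and inner position $p$, the fact $Z_{B,p}(p')$ holds unless $p'=p$ and $u\in B$.

One can read $Z_{B,p}(x)$ as "$x$ is not position $p$ of a world in $B$". Put $P=Z_{\Omega,0}$. It fails only at position 0. Every unary predicate holds at positions 6 and 7.

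**Patterns.** In the following patterns each variable is even or odd, and parities alternate along edges. We write $x\sim y$ for the $E$-atom directed from the even variable to the odd one. The arguments of Frame, Link and Eval are even, and their other variables are fresh at each use.

- $\mathrm{At}_p(x)$ is the conjunction of $Z_{\Omega,p'}(x)$ over all inner $p'\ne p$.
- $\mathrm{Frame}(y)$ is a path $z_{-4}\sim\dots\sim z_7$ with $z_0=y$. It contains $\mathrm{At}_p(z_p)$ for all $p$, and $G(z_p)$ for $p\ne5$.
- $\mathrm{Link}_{\alpha,v}(x,y)$ is a path $x=w_0\sim\dots\sim w_6=y$. It contains $\mathrm{At}_0(x)$, $\mathrm{At}_0(y)$, $Z_{F_{\alpha,v},3}(w_3)$, and $Z_{F_{\alpha,v'},0}(y)$ for all $v'\ne v$.
- $\mathrm{Eval}_f(y)$ puts $G$ on all its variables, including $y$, and is otherwise defined by recursion on the formula $f$. For a literal on $u_i$, it contains $Z_{F,0}(y)$ for each fibre $F$ of $u_i$ on which the literal is false. For the connectives,
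$$\mathrm{Eval}_{f\wedge g}(y)=\mathrm{Eval}_f(y)\wedge\mathrm{Eval}_g(y),$$
$$\mathrm{Eval}_{f\vee g}(y)=(y\sim c)\wedge(c\sim y_1)\wedge(c\sim y_2)\wedge Z_{\Omega,-2}(y_1)\wedge Z_{\Omega,2}(y_2)\wedge\mathrm{Eval}_f(y_1)\wedge\mathrm{Eval}_g(y_2).$$

**Public rules.** The program $T_0$ depends only on $n$. It contains $G(x)\leftarrow G(x)$ and the following rules, where $p,p'$ range over inner positions.

- **(R1)** $Z_{B',p}(x)\leftarrow Z_{B,p}(x)$, for cells $B'\subseteq B$.
- **(R2)** $Z_{B,p}(x)\leftarrow\bigwedge_{v\in\mathbb F_q}Z_{B\cap\{V=v\},p}(x)$, for views $V$ and intersections $B$ of at most three fibres.
- **(R3)** $Z_{B,p}(x)\leftarrow E(x,y)\wedge G(y)\wedge\bigwedge_{|p'-p|=1}Z_{B,p'}(y)$, for cells $B$, and the same rule with $E(y,x)$.
- **(R4)** $Z_{F,0}(y)\leftarrow\mathrm{Link}_{\alpha,v}(x,y)\wedge Z_{F_{\alpha,v}\cap F,0}(x)$, for all $\alpha,v$ and fibres $F$.
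- **(R5)** $Z_{F_{\alpha,v},0}(x)\leftarrow\mathrm{Link}_{\alpha,v}(x,y)\wedge P(y)$, for all $\alpha,v$.

**Secret rules.** Define the tree pattern
$$\mathrm{Core}(x)=Z_{\emptyset,0}(x)\wedge\mathrm{Frame}(x)\wedge\bigwedge_{\alpha,v}\Big(\mathrm{Link}_{\alpha,v}(x,y_{\alpha,v})\wedge\mathrm{Frame}(y_{\alpha,v})\wedge\mathrm{Eval}_\varphi(y_{\alpha,v})\Big).$$
A random *filter* $\Phi$ contains each triple $(i,\alpha,v)\in\{1,\dots,n\}\times\mathbb F_q^2$ independently with probability $1/(2nq)$. Its secret rule is
$$P(x)\leftarrow\mathrm{Core}(x)\wedge\bigwedge_{(i,\alpha,v)\in\Phi}Z_{\{V_{i,\alpha}=v\},0}(x).$$
The program $T$ consists of $T_0$ and the secret rules of $n^2$ independent filters. Its size is $\mathrm{poly}(n,|\varphi|)$.

**Proposition 3.4.**

*(a) If $\varphi(u)=0$, then $W_u$ is a model of $T$.*

*(b) In any model of $T$, the body of a secret rule matches at $x$ if and only if $P(x)\wedge\mathrm{Frame}(x)$ does.*

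*(c) There is a deterministic polynomial-time algorithm, making at most $|I|$ oracle calls to $\varphi$ on input $(1^n,I)$, with the following property. Fix a list of KGs with at most $\tau$ entities in total. With probability at least $1-(\tau+1)2^{-n}$, the algorithm returns $\mathrm{cl}_T(I)$ for every $I$ on the list, and $P(0)\in\mathrm{cl}_T(W_u)$ whenever $\varphi(u)=1$.*

Proposition 3.4 is proved in Appendix B.3. The proof shows that an entity where $P$ fails describes either many possibilities or a short list of actual worlds. In the first case it almost surely fails every filter. In the second case a link isolates one world, and the effect of the secret rules is determined by the value of $\varphi$ there.

### 3.3 Example

Query algorithms commonly generalize two examples by forming their direct product and deleting the parts that are not needed to derive the head. Suppose $\varphi(u)=\varphi(u')=1$ and a secret rule matches at $(0,0)$ in $W_u\times W_{u'}$. If $F_{\alpha,v}$ contains $u$ but not $u'$, the match sends $y_{\alpha,v}$ to $(0,6)$. Since position 6 satisfies every predicate, the frame at $(0,6)$ behaves like a copy of $W_u$.

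Thus $P$ is derived in that copy, and (R5) reports this back to $(0,0)$. The same happens for $u'$, and the public rules complete the derivation. Every sub-KG that retains the direct match also retains these copies. Deleting parts of the product therefore cannot isolate the direct match.

### 3.4 Comparison with learnable classes

Our hard rule is recursive, follows edges in both directions, and has many variables. Each of these features is absent from one of the known positive results.

| Target | Polynomial-time learning with queries |
|---|---|
| One non-recursive tree rule | Yes (ten Cate and Dalmau, 2022) |
| Recursive rules with outward-directed tree bodies | Yes (Konev et al., 2018) |
| Recursive rules with bounded arity and boundedly many variables | Yes (Khardon, 1999) |
| One recursive tree rule | No, under Assumption 2.1 (Theorem 3.2) |

## 4 A single rule based on program transformation

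We now merge all rules of a program into one. The new body is the conjunction of all the old bodies. To apply just one old rule, a match sends the other bodies to an edge on which every predicate is true. Gottlob and Papadimitriou (2003) showed that single Datalog rules can simulate programs on suitably encoded databases. Here we must also control the rule on KGs that are not valid encodings, because the learner may submit them.

A *request* for $T$ submits a KG and returns its closure, together with the entities at which each body matches *in that closure*.

**Proposition 4.1.** *Let $T$ be a program over $E$ and unary predicates, containing $Q(x)\leftarrow Q(x)$ for every predicate $Q$. There are a tree rule $\rho$ over $\{E,S,L,M\}$, of size polynomial in that of $T$, and a polynomial-time map $W\mapsto W^\sharp$, with the following properties.*

*(a) For every $I$, the closure $\mathrm{cl}_\rho(I)$ is computable in polynomial time from at most $|I|+1$ requests for $T$, each with at most $|I|$ entities.*

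*(b) If $W$ is a model of $T$, then $W^\sharp$ is a model of $\rho$.*

*(c) For each entity $y$ of $W$ and each $Q$, there is a designated entity $o$ of $W^\sharp$ such that $M(o)\in W^\sharp$ exactly when $Q(y)\in W$. If $Q(y)\in\mathrm{cl}_T(W)$, then $M(o)\in\mathrm{cl}_\rho(W^\sharp)$.*

*If $W$ is a tree, so is $W^\sharp$. The unary facts of $W$ affect only the $M$-facts of $W^\sharp$. The map and the algorithm in (a) need to know only the list of head predicates of $T$.*

The proof is in Appendix B.4. A request is in general more informative than a closure query. For our program it is not, by Proposition 3.4(b).

## 5 Related Works

### 5.1 Rule learning with queries

Angluin et al. (1992) learn propositional Horn theories, and Khardon (1999) extends their approach to function-free first-order theories. Arias and Khardon (2004) show that particular pairing-based algorithms can make exponentially many queries. Reddy and Tadepalli (1998) learn acyclic first-order programs when the teacher also reveals the order of derivation.

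The closest work is that of Konev et al. (2018). Besides their positive result, they prove a query lower bound for exact learning of $\mathcal{EL}$ ontologies. That bound uses existential quantifiers in rule heads and restricts the hypothesis language. Our rules create no entities, and our bound applies to arbitrary efficient predictors.

### 5.2 Hardness of prediction

Pseudorandom functions cannot be learned, even with queries (Valiant, 1984; Goldreich et al., 1986). Angluin and Kharitonov (1995) prove hardness with membership queries for Boolean formulas, nondeterministic automata and context-free grammars. There the gates, states and nonterminals are hidden from the learner. Cohen (1995) proves cryptographic hardness for recursive logic programs without membership queries. In our setting the learner can set and observe every predicate.

Our construction uses several standard tools. Rule (R3) is arc consistency written in Datalog, as in Feder and Vardi (1998). Simulating disjunction inside a conjunctive tree pattern is a known device (Miklau and Suciu, 2004), and isolating one candidate by hashing is in the spirit of Valiant and Vazirani (1986). The new ingredient is the combination of filters, links and frames that makes every closure query simulable.

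## 6 Conclusion

We have shown that, under a standard assumption, one recursive tree rule over four symbols cannot be weakly learned, even by a learner that can run it on arbitrary KGs. Recursion lets a rule reproduce its own conclusions by a second route, which conceals the shape of its body. An efficient learner for recursive rules must therefore restrict the rules or the data, or obtain information beyond fixed points. Appendix C discusses limitations.

## Appendix A. Rule analysis

We first analyze the rules on the intended KGs.

**Lemma A.1.** *In a match of $\mathrm{Link}_{\alpha,v}(x,y)$ in $W_u$, we have $y\mapsto0$ if and only if $x\mapsto0$ and $u\in F_{\alpha,v}$.*

*Proof.* Both $x$ and $y$ are sources of edges and satisfy $\mathrm{At}_0$, so their images lie in $\{0,6\}$. If $y\mapsto0$, the atoms on $y$ force $u\in F_{\alpha,v}$. If $u\in F_{\alpha,v}$, then $w_3$ cannot go to 3. A walk of length six between 0 and 6 has midpoint 3, so in this case $x$ and $y$ have the same image. Both directions follow. ∎

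**Lemma A.2.** *Every $W_u$ is a model of $T_0$.*

*Proof.* Rules (R1) and (R2) hold by the definition of $Z_{B,p}$. If the head of (R3) is false, then $x\mapsto p$ and $u\in B$. The neighbour $y$ is then either 5 or an inner position adjacent to $p$, and the body excludes both.

If the head of (R4) is false, then $y\mapsto0$ and $u\in F$. Lemma A.1 gives $x\mapsto0$ and $u\in F_{\alpha,v}$, contradicting the last body atom. If the head of (R5) is false, Lemma A.1 gives $y\mapsto0$, contradicting $P(y)$. ∎

**Lemma A.3.** *If $\varphi(u)=1$, then Core matches at 0 in $W_u$.*

*Proof.* We show by induction that $\mathrm{Eval}_f$ matches at $\pm2$ and $\pm4$, and also at 0 if $f(u)=1$. Literals and conjunctions are immediate. For $f\vee g$, choose the images of $(c,y_1,y_2)$ as follows.

| Image of $y$ | Images of $(c,y_1,y_2)$ |
|---|---|
| $2$ or $4$ | $(3,4,4)$ |
| $-2$ or $-4$ | $(-3,-4,-4)$ |
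| $0$, with $f(u)=1$ | $(-1,0,-2)$ |
| $0$, with $g(u)=1$ | $(1,2,0)$ |

Frame matches at 0 by $z_p\mapsto p$. If $u\in F_{\alpha,v}$, send the corresponding link along $0,1,0,1,0,1,0$ and match its Frame and Eval at 0. Otherwise send it along $0,1,\dots,6$. Then send all even variables of its Frame and Eval to 6, and all odd variables to 7. ∎

## Appendix B. Proof

### B.1 Base lemma: what can the facts at one entity describe?

Two distinct vectors in $\mathbb F_q^i$ have equal fingerprints for fewer than $n$ values of $\alpha$. Since $q\ge nt^2$, we obtain:

> **(H)** On any set of at most $t$ vectors in $\mathbb F_q^i$, the map $V_{i,\alpha}$ is injective for at least $q/2$ values of $\alpha$.

Let $x$ be an entity in a model of $T_0$ such that $Z_{\emptyset,0}(x)$ is true and $P(x)$ is false. Call a cell $B$ *live* if $Z_{B,0}(x)$ is false. Then $\Omega$ is live and every live cell is nonempty. By (R1), a cell containing a live cell is live. By (R2), a live intersection of at most three fibres can be *refined* by any view, meaning that its intersection with some fibre of that view is live.

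Call $x$ *crowded* if $\{V_{i,\alpha}=v\}$ is live for at least $tq/2$ triples $(i,\alpha,v)$ with $i\ge1$.

**Lemma B.1.** *If $x$ is not crowded, there are a world $u$ and a live fibre $F_{\alpha,v}$ such that $F_{\alpha,v}\cap F$ is not live for any fibre $F\not\ni u$.*

*Proof.* Membership in a fibre of level at most $i$ depends only on the first $i$ coordinates, so it makes sense for vectors in $\mathbb F_q^i$. We construct sets $U_i\subseteq\mathbb F_q^i$ with the following property:

> $(*_i)$ For fibres $F,F'$ of level at most $i$, the cell $F\cap F'$ is live if and only if it contains an element of $U_i$.

Any such set is nonempty, because $\Omega$ is live. It also has fewer than $t$ elements. Otherwise (H), applied to $t$ of them, would show that $x$ is crowded.

For $i=0$, let $U_0$ consist of the empty vector. Given $U_i$, use (H) to choose $V=V_{i,\alpha}$ injective on $U_i$. For $a\in U_i$ and $c\in\mathbb F_q$, put
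$$B_{a,c}=\{V=V(a)\}\cap\{u_{i+1}=c\},\qquad U_{i+1}=\{(a,c):B_{a,c}\text{ is live}\}.$$

*Claim: if $F$ has level at most $i+1$ and $B_{a,c}\cap F$ is live, then $(a,c)\in F$.*

- Suppose $F$ has level at most $i$. Then $\{V=V(a)\}\cap F$ is live, so it contains an element of $U_i$. By injectivity, that element is $a$.
- Suppose $F$ is a fibre of $u_{i+1}$. The claim holds because live cells are nonempty.
- Suppose $F$ is a fibre of $V_{i+1,\gamma}$. Refine by $V_{i,\gamma}$ to obtain a live cell $B_{a,c}\cap F\cap F''$. The first case gives $a\in F''$. Take a world $w$ in this cell. It agrees with $(a,c)$ on $V_{i,\gamma}$ and on coordinate $i+1$, hence on $V_{i+1,\gamma}$. Since $w\in F$, we have $(a,c)\in F$.

We now verify $(*_{i+1})$. Suppose $F\cap F'$ is live, and refine it by $V$ and then by $u_{i+1}$. By $(*_i)$, the chosen fibre of $V$ contains some $a\in U_i$. So the result is a live cell $B_{a,c}\cap F\cap F'$. Then $(a,c)\in U_{i+1}$, and the claim gives $(a,c)\in F\cap F'$.

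Conversely, let $(a,c)\in U_{i+1}$ lie in $F\cap F'$. Refine $B_{a,c}$ by the views of $F$ and $F'$. By the claim, the chosen fibres contain $(a,c)$, so they are $F$ and $F'$. Hence $F\cap F'$ is live.

Finally, choose $u\in U_n$, choose $\alpha$ with $V_{n,\alpha}$ injective on $U_n$, and put $v=V_{n,\alpha}(u)$. The lemma follows from $(*_n)$. ∎

### B.2 Entities that describe one world

Call an entity $y$ *$u$-pure* if $Z_{F,p}(y)$ holds for every inner $p$ and every fibre $F\not\ni u$. In a model of $T_0$, rule (R3) shows that **every neighbour of a $u$-pure entity satisfying $G$ is $u$-pure**.

Call $G$ and the predicates $Z_{F,p}$ with $F$ a fibre *basic*. Secret rules use only basic predicates and $E$. For a world $u$, let $R_u$ be the rule with head $P(z_0)$ whose body lists, on variables $z_{-4},\dots,z_7$, all edges and basic facts of $W_u$.

**Lemma B.2.** *Let $y$ be $u$-pure in a model of $T_0$.*

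1. *If Frame matches at $y$, then the body of $R_u$ matches at $y$.*
2. *If $\mathrm{Eval}_f$ matches at $y$ and $f(u)=0$, then $P(y)$ holds.*

*Proof.* (1) We use the match of Frame, which already supplies the edges and the $G$-facts. Purity spreads from $z_0$ to every $z_p$ with $p$ inner. Consider a basic fact $Z_{F,p}(p')$ of $W_u$. If $p'\ne p$, then $Z_{F,p}(z_{p'})$ follows from $\mathrm{At}_{p'}(z_{p'})$ and (R1). If $p'=p$, then $u\notin F$, and it follows from purity.

(2) We use induction on $f$. For a false literal on $u_i$, the pattern gives $Z_{F,0}(y)$ for the fibre of $u_i$ containing $u$. Purity gives it for the other fibres, so (R2) gives $P(y)$. For a conjunction, apply the hypothesis to a false conjunct.

For a false disjunction, purity spreads to $c$, $y_1$ and $y_2$. The hypothesis gives $Z_{\Omega,0}(y_1)$ and $Z_{\Omega,0}(y_2)$. Together with $Z_{\Omega,-2}(y_1)$, rule (R3) gives $Z_{\Omega,-1}(c)$. Together with $Z_{\Omega,2}(y_2)$, it gives $Z_{\Omega,1}(c)$. A third application gives $Z_{\Omega,0}(y)$. ∎

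Define the exponentially large program $T^*=T_0\cup\{R_u:\varphi(u)=1\}$. It does not depend on the filters or on the syntax of $\varphi$.

**Lemma B.3.** *In a model of $T^*$, if Core matches at $x$ and $P(x)$ is false, then $x$ is crowded.*

*Proof.* Core contains $Z_{\emptyset,0}(x)$, so Lemma B.1 applies. Suppose $x$ is not crowded, take $u,\alpha,v$ from that lemma, and let $y$ be the image of $y_{\alpha,v}$. Rule (R4) gives $Z_{F,0}(y)$ for all fibres $F\not\ni u$. With $\mathrm{At}_0(y)$ and (R1), this makes $y$ $u$-pure.

If $\varphi(u)=0$, Lemma B.2(2) gives $P(y)$. If $\varphi(u)=1$, Lemma B.2(1) and the rule $R_u$ give $P(y)$. In both cases (R5) gives $Z_{F_{\alpha,v},0}(x)$. This contradicts the liveness of $F_{\alpha,v}$. ∎

### B.3 Proof of Proposition 3.4

**(a)** By Lemma A.2, only a secret rule could fail in $W_u$, and only at position 0. Choose $\alpha,v$ with $u\in F_{\alpha,v}$. By Lemma A.1, a match at 0 sends $y_{\alpha,v}$ to 0. Position 0 is $u$-pure, so Lemma B.2(2) gives $P(0)$, which is false.

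**(b)** In a model, a match of a secret body implies its head $P(x)$, and the body contains $\mathrm{Frame}(x)$.

Conversely, suppose $P(x)\wedge\mathrm{Frame}(x)$ matches. Then $z_0=x$ satisfies $G$ and every $Z_{\Omega,p}$, hence every unary predicate by (R1). Its neighbour $z_1$ satisfies $G$, and every other unary predicate by (R3). Sending all even variables of the secret body to $z_0$ and all odd variables to $z_1$ gives a match.

**(c)** The algorithm computes $\mathrm{cl}_{T^*}(I)$.

*Computing the closure.* First close the KG under $T_0$. Let $y$ be an entity with $P(y)$ false. By (R2), each coordinate has at least one fibre $F$ with $Z_{F,0}(y)$ false. The body of $R_u$ can match at $y$ only if each coordinate has exactly one such fibre and these fibres contain $u$. So $y$ has at most one candidate world $u$, which can be read off its facts. If the body of $R_u$ matches at $y$ and $\varphi(u)=1$, add $P(y)$.

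Repeat both steps until nothing changes. Facts are only added, so the candidate of an entity never changes to another world. The procedure takes polynomial time and needs at most $|I|$ values of $\varphi$.

*The true closure is no smaller.* A world $u$ lies in the fibres of exactly $nq$ triples. A filter contains none of them with probability at least $1/2$, in which case we say that it *admits* $u$. Let $\mathcal E$ be the event that every world is admitted by some filter. Since $2q\le256n^5\le2^n$ for $n\ge40$,
$$\Pr[\neg\mathcal E]\le q^n2^{-n^2}\le2^{-n}.$$
Assume $\mathcal E$, and let $\varphi(u)=1$. By Lemma A.3, the secret rule of a filter admitting $u$ matches at 0 in $W_u$. Thus $P(0)\in\mathrm{cl}_T(W_u)$. This match uses only edges and basic facts, so it can be composed with any match of the body of $R_u$. Hence every model of $T$ satisfies $R_u$, and $\mathrm{cl}_{T^*}(I)\subseteq\mathrm{cl}_T(I)$ for all $I$.

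*The true closure is no larger.* Fix $I$ on the list. The KG $J=\mathrm{cl}_{T^*}(I)$ is independent of the filters. By Lemma B.3, a secret rule can be violated in $J$ only at a crowded entity. Its filter must then omit at least $tq/2$ specified triples, which has probability at most
$$\Big(1-\frac1{2nq}\Big)^{tq/2}\le e^{-t/(4n)}=e^{-2n}.$$
Summing over rules and entities, some such $J$ violates $T$ with probability at most $\tau n^2e^{-2n}\le\tau2^{-n}$. Otherwise each $J$ is a model of $T$, and $\mathrm{cl}_T(I)\subseteq J$. Adding $\Pr[\neg\mathcal E]$ completes the proof. ∎

### B.4 Proof of Proposition 4.1

We say that an entity is *marked* if it satisfies $M$. At first we allow extra unary *labels*, which are never derived. They are $N_0,\dots,N_3$ and the following *names*: $\mathsf e$, one name $\mathsf a_r$ for each rule $r\in T$, and one name $\mathsf b_Q$ for each predicate $Q$. Let $Q_r$ be the head predicate of $r$.

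**The rule.** We use four patterns, with fresh auxiliary variables at each use.

- For a set $\Lambda$ of names, $\mathrm{Arc}_\Lambda(x,y)$ has edges $E(x,c_1)$, $E(c_2,c_1)$, $E(c_2,c_3)$ and $E(y,c_3)$. It puts $N_0$ on $x$ and $y$, $N_i$ on $c_i$, and the names in $\Lambda$ on $c_2$. It implies $\mathrm{Arc}_{\Lambda'}(x,y)$ for every $\Lambda'\subseteq\Lambda$.
- $\mathrm{Top}(e)$ is an edge $E(e,c)$ with $M$ and all labels on both ends.
- $\mathrm{Dom}(y)$ is the conjunction, over $r\in T$, of
$$\mathrm{Arc}_{\{\mathsf a_r,\mathsf b_{Q_r}\}}(o_r,y)\wedge\mathrm{Arc}_{\{\mathsf a_{r'}:r'\ne r\}}(o_r,e_r)\wedge\mathrm{Top}(e_r).$$
- $\beta_r^\sharp$ is obtained from the body of $r$. Replace each $E(y,y')$ by $\mathrm{Arc}_{\{\mathsf e\}}(y,y')$, replace each $Q(y)$ by $\mathrm{Arc}_{\{\mathsf b_Q\}}(o',y)\wedge M(o')$, and add $\mathrm{Dom}(y)$ for each original variable $y$.

The rule $\rho$ is
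$$M(o)\leftarrow\bigwedge_{r\in T}\Big(\mathrm{Arc}_{\{\mathsf a_r\}}(o,x_r)\wedge\beta^\sharp_r(x_r)\Big).$$
Its body is a tree of polynomial size. Every variable is only a source or only a target of edges, and the $x_r$ are sources. Therefore every $\beta_r^\sharp$ matches at any entity satisfying Top.

**Decoding an arbitrary KG.** Given $I$, let $I^\circ$ be the KG on the entities satisfying Dom. Its edges are given by $\mathrm{Arc}_{\{\mathsf e\}}$, and $Q(y)$ holds in it when $\mathrm{Arc}_{\{\mathsf b_Q\}}(o',y)$ holds for some marked $o'$. By construction, $\beta_r^\sharp$ matches at $y$ in $I$ exactly when the body of $r$ matches at $y$ in $I^\circ$. Adding marks to $I$ can only add entities and facts to $I^\circ$.

*If $K$ is a model of $\rho$, then $K^\circ$ is a model of $T$.* Indeed, suppose the body of $r$ matches at $y$ in $K^\circ$. Take $o_r$ and $e_r$ from any match of $\mathrm{Dom}(y)$. The body of $\rho$ matches at $o_r$, with $x_r\mapsto y$ and $x_{r'}\mapsto e_r$ for $r'\ne r$. So $o_r$ is marked, and $Q_r(y)$ holds in $K^\circ$.

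**(a)** Repeat the following step on the current KG $I$ until it adds no mark. Request $J=\mathrm{cl}_T(I^\circ)$. Mark each $o$ that has, for every $r$, an $\mathsf a_r$-arc to an entity where the body of $r$ matches in $J$. There are at most $|I|+1$ rounds.

Let $K$ be the closure of the input under $\rho$. If $I\subseteq K$, then $K^\circ$ is a model of $T$ containing $I^\circ$, so it contains $J$. Every added mark therefore belongs to $K$. At termination $I$ is a model of $\rho$, because matches in $I^\circ$ are also matches in $J$. Hence the result is $K$.

**(b)** Build $W^\sharp$ on the entities of $W$ by replacing each edge with a copy of $\mathrm{Arc}_{\{\mathsf e\}}$ and attaching a copy of $\mathrm{Dom}(y)$ to each entity $y$. Let $o_{y,r}$ be the copy of $o_r$. Mark it exactly when $Q_r(y)\in W$. The only other marks are those in the copies of Top.

The labels $N_i$ force a match of Arc that starts outside a copy of Top to follow one inserted arc from its start to its end. A match that starts at a Top entity returns to that entity. Every predicate heads some rule, so $(W^\sharp)^\circ$ consists of $W$ and the Top entities, with no edges between the two parts.

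The body of $\rho$ can match only at a Top entity, which is marked, or at some $o_{y,r}$. The only $\mathsf a_r$-arc from $o_{y,r}$ leads to $y$. A match there implies that the connected body of $r$ matches at $y$ in $W$. If $W$ is a model, then $Q_r(y)\in W$, so $o_{y,r}$ is already marked.

**(c)** Take $o=o_{y,r}$, where $r$ is the rule $Q(x)\leftarrow Q(x)$. Let $K=\mathrm{cl}_\rho(W^\sharp)$. Then $K^\circ$ is a model of $T$ containing $W$. If $Q(y)\in\mathrm{cl}_T(W)$, the body of $r$ matches at $y$ in $K^\circ$, and the argument above shows that $o_{y,r}$ is marked.

**Removing the labels.** Number the labels. In $\rho$ and in $W^\sharp$, replace each occurrence of the $j$-th label by a fresh outgoing $S$-path of length $j$ with $L$ at its end. In an arbitrary KG, read the labels off these patterns before running (a). They do not involve $M$, so they never change during a derivation.

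In $W^\sharp$, the old entities retain exactly their labels. The new entities have no $E$-edges, so they cannot be images of the old variables of $\rho$. All the arguments above are therefore unaffected. The remaining assertions of the proposition are immediate from the construction. ∎

### B.5 Proofs of Theorems 3.1 and 3.2 and Corollary 3.3

*Proof of Theorem 3.1.* Our program $T$ contains $Q(x)\leftarrow Q(x)$ for every $Q$, and its list of head predicates depends only on $n$. Apply Proposition 4.1. Put $\Gamma_u=W_u^\sharp$, and let $o^*$ be the entity designated for $P(0)$.

The algorithm Sim runs the procedure of Proposition 4.1(a). It obtains closures from Proposition 3.4(c). It matches the public bodies directly, and uses $P(x)\wedge\mathrm{Frame}(x)$ in place of each secret body. It makes at most $(|I|+1)|I|\le2|I|^2$ oracle calls.

For a fixed list, the requests made by Sim are independent of the filters and contain at most $2\tau^2$ entities in total. The event of Proposition 3.4(c) holds for them with probability at least $1-(2\tau^2+1)2^{-n}$. On this event all answers are correct, by Proposition 3.4(b,c), which gives item 3. Item 1 follows from Propositions 3.4(a) and 4.1(b). Item 2 follows from Propositions 3.4(c) and 4.1(c). ∎

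*Proof of Theorem 3.2.* Draw a key $\kappa$, and draw $\rho$ for the formula $\varphi_\kappa$. Use the examples $(\Gamma_u,M(o^*))$ with $u$ uniform. All sizes are at most $s=n^c$ for a constant $c$. Suppose that a learner runs in time $\tau$ and has advantage at least $\gamma$ on every target.

Given an oracle $f$, a distinguisher runs the learner with labels $f(u)$ and answers its queries by $\mathrm{Sim}^f$. It accepts if the final prediction on a fresh point $u^*$ equals $f(u^*)$. Sim uses only oracle values, so this is well defined for every $f$ and takes time $\mathrm{poly}(n,\tau)$.

If $f$ is uniformly random, at most $2\tau^2+\tau$ of its values are read before $u^*$ is drawn. The acceptance probability is at most $1/2+3\tau^22^{-n}$.

If $f=\varphi_\kappa$, fix the key, the sample points and the learner's coins. The simulated run then determines a list of queries that is independent of $\rho$. On the event of Theorem 3.1, induction on the steps shows that the real run is identical, and the true final label is $f(u^*)$. The acceptance probability is at least $1/2+\gamma-3\tau^22^{-n}$.

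The distinguishing advantage is therefore at least $\gamma-6\tau^22^{-n}$. Polynomial $\tau$ and $1/\gamma$ contradict Assumption 2.1. For the subexponential version, we may assume $\varepsilon<1$ and take $\delta=\varepsilon/(2c)$. Then $\tau=1/\gamma=2^{n^{\varepsilon/2}}$ gives a contradiction for large $n$.

On the same event, $\Gamma_u$ is a model exactly when $\varphi_\kappa(u)=0$. So the proof also applies when examples are labeled by being models. ∎

*Proof of Corollary 3.3.* A polynomial-time exact learner with efficiently evaluable hypotheses yields a PAC learner with membership queries, by answering equivalence queries from random samples (Angluin, 1988). Each $\Gamma_u$ is an admissible interpretation. Since it is a tree, the pair $(\Gamma_u,M(o^*))$ is also a tree rule, and hence an admissible example for entailment. Closure queries answer both kinds of membership query. The resulting learner would succeed on the distribution used in the proof of Theorem 3.2, which is impossible. ∎

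## Appendix C. Limitations

Theorem 3.1 is unconditional, but its consequences for learning rely on Assumption 2.1 and concern running time rather than the number of queries. The polynomials in the construction are large, and we have not optimized $\delta$. The hard distribution is designed for the reduction, so the result does not predict performance on natural KGs. Finally, $M$ occurs many times in the body of our rule. The case of linear recursion, where it occurs once, is not settled here.
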